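# On the Bistability of a Highly Mobile Full-Duplex Aloha Network

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks whether a buffered full-duplex Aloha network with high mobility, loaded below its saturation throughput, forgets its initial backlog. We show that it need not. Whenever self-interference cancellation is good enough for full-duplex to beat half-duplex in saturation, an open set of densities and arrival rates admits two stationary regimes. Both have finite delay, and the ratio of their delays is unbounded over this set. The result holds for every path-loss exponent above two and every access probability. In the complementary case, the regime is unique and globally attracting, provided an explicit geometric inequality holds. We verify the inequality when the access probability is at most 1/2, and when the path-loss exponent is at most 4 and the decoding threshold is at least 2.

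## I. INTRODUCTION

In-band full-duplex (FD) radios let two terminals serve each other in one slot, at the price of more interference. For saturated Poisson networks, Tong and Haenggi [3, Th. 10] showed that FD attains a larger optimal throughput than half-duplex (HD) exactly when

$$2\beta\Omega_1>\Omega_2. \tag{1}$$

Here $\Omega_1$ and $\Omega_2$ measure the interference caused by a one-way and a two-way link, and $\beta$ is the quality of self-interference cancellation (IC). Munari, Rossetto, Mähönen and Petrova [1] added buffers, using the high-mobility approach of [2]. For perfect IC, they gave the saturation throughput as the stability limit and derived the delay from a scalar fixed-point equation. That equation treats the two queues of a link as independent, and all its roots but one are discarded on physical grounds. This raises the question of whether the network really has a single operating point below saturation.

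Multiple equilibria are known in loss networks [4] and in random access. In the random access models of [5], [6], however, the long-lived light state appears at loads that the saturated system cannot carry. Below saturation, the HD equation of [2] has only one admissible root.

We prove that under (1) the FD network of [1] has two stationary regimes on an open set of parameters below saturation (Theorem 1). If (1) fails and a geometric side condition holds, it has one (Theorem 2). Under that condition, the break-even point of [3] is therefore also the exact threshold for bistability. The analysis retains the dependence between the two queues of a link, which share their interferers and are further coupled by imperfect IC. This is essential: for path-loss exponents up to 4, the independence approximation predicts uniqueness even with perfect IC.

The mechanism is a non-integer power law for the probability that both queues are empty. An instance with exponent $3/2$ follows from the exact solution of the symmetric fork-join queue [7]. Related wedge exponents govern reflected Brownian motion [8] and zero-drift walks [9]–[11], and we adapt the Lyapunov functions of [8]–[10] to a small drift. For uniqueness, we combine the Markov reward comparison method [12] with two discrete maximum principles.

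## II. SYSTEM MODEL

We use the model of [1]. Clusters form a Poisson process of intensity $\lambda$ on $\mathbb R^2$. Each consists of two nodes at distance $r$, with uniform orientation. In every slot, a node with a non-empty buffer transmits to its peer with probability $q\in(0,1]$, and the packet leaves if it is decoded. Each node then receives a new packet with probability $a\in(0,1)$.

The path-loss exponent is $\alpha>2$, and Rayleigh fading is independent over slots and directed links. There is no noise, and decoding requires a signal to interference ratio above $\theta>0$. Residual self-interference equal to a fraction $\eta\ge0$ of the transmit power multiplies the success probability of each direction of a FD link by $\beta=\exp(-\eta\theta r^\alpha)$.

Let $N=(N_1,N_2)$ be the queue lengths of a typical cluster. As in [1], [2], high mobility means that in each slot this cluster sees a fresh Poisson process of other clusters, whose queue pairs are i.i.d. with the current law of $N$. That law $\pi$ enters only through

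$$y(\pi)=(e,z),\qquad e=\pi(N_1N_2=0),\quad z=\pi(0,0).$$

We call any $y=(e,z)$ with $0\le z\le e\le1$ an *environment*. In environment $y$, the fractions of clusters with one and two transmitters are

$$p_1=q(e-z)+2q(1-q)(1-e),\qquad p_2=q^2(1-e).$$

Let $\mathbf w,\mathbf w'$ be independent isotropic vectors of length $r$. Put $g(\mathbf u)=(1+\|\mathbf u\|^\alpha/(\theta r^\alpha))^{-1}$ and $G(\mathbf u)=1-(1-g(\mathbf u))(1-g(\mathbf u+\mathbf w))$, and define

$$\Omega_1=\int g,\quad \Omega_2=\int G,\quad \Omega_4=\mathbb E\int\big[1-(1-G(\mathbf u))(1-G(\mathbf u+\mathbf w'))\big]d\mathbf u .$$

Then $\Omega_1<\Omega_2<2\Omega_1$ and $\Omega_2<\Omega_4<2\Omega_2$. By the Poisson generating functional, the probabilities that one given direction, and both directions, survive the external interference are

$$p=\exp(-\lambda(p_1\Omega_1+p_2\Omega_2)),\qquad \hat p=\exp(-\lambda(p_1\Omega_2+p_2\Omega_4)).$$

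Set

$$\sigma=1-q+q\beta,\qquad \mu=qp,\qquad \nu=\sigma\mu,\qquad s=q^2\beta^2\hat p .$$

If exactly one queue is non-empty (the *axes*), it is served with probability $\mu$. If both are non-empty (the *interior*), each is served with probability $\nu$, and both together with probability $s$. Followed by the arrivals, this defines a kernel $P_y$ on $\mathbb Z_+^2$. The network evolves by the map $\Phi(\pi)=\pi P_{y(\pi)}$.

Substituting $p_1$ and $p_2$ gives

$$\nu=a^*\exp\big(\lambda(be+q\Omega_1z)\big),\qquad b=q\big((1-2q)\Omega_1+q\Omega_2\big)>0, \tag{2}$$

where

$$a^*=q\sigma\exp\big(-\lambda(2q(1-q)\Omega_1+q^2\Omega_2)\big)$$

is the saturation throughput. For $\beta=1$ this is the bound in [1, Th. 1]. **Throughout the paper, $a<a^*$.** We write $x=\log(a^*/a)>0$, and call $\delta=1-a/\nu>0$ the *slack* of $P_y$.

*Remark 1:* Let $\preceq$ be the stochastic order. If $\pi\preceq\pi'$ and $y\ge y'$ componentwise, then $\pi P_y\preceq\pi'P_{y'}$. Indeed, the interferers under $y$ can be coupled to be a subset of those under $y'$. With common access decisions and fading, a node backlogged in both systems sees no more interference or self-interference in the first. Since $\pi\preceq\pi'$ implies $y(\pi)\ge y(\pi')$, the map $\Phi$ is monotone.

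*Definition*: A *stationary regime* is a probability law with $\Phi(\pi)=\pi$. Its delay is $D(\pi)=\mathbb E_\pi N_1/a$.

Positive constants $c,C$ may change from line to line.

## III. BISTABILITY REGION OF A FD NETWORK

We begin with the chain in a frozen environment.

*Lemma 1:* Each $P_y$ has a unique invariant law $\pi_y$, which is continuous in $y$. With $(e_y,z_y)=y(\pi_y)$,

$$2\sigma\delta=(2\sigma-1)e_y+z_y,\qquad \mathbb E_{\pi_y}N_1\le \frac{a}{\nu\delta}. \tag{3}$$

There are a smallest and a largest stationary regime, $\pi^-$ and $\pi^+$. The network started empty converges to $\pi^-$. If $\pi^-=\pi^+$, it converges to this law from every initial law.

*Proof:* A non-empty queue is served with probability at least $\nu>a$. Hence, for all $\vartheta>1$ close to 1, the function

$$W(n)=\vartheta^{n_1}+\vartheta^{n_2}$$

satisfies, for some $\rho<1$, $P_yW\le\rho W$ in the interior and $P_yW\le\rho W+C$ everywhere. The origin is aperiodic and reachable from every state. Foster's criterion gives convergence to a unique $\pi_y$ with $\pi_yW<\infty$, and the mean time to reach the origin from $n$ is $O(W(n))$.

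Flow balance reads $2a=2\nu(1-e_y)+\mu(e_y-z_y)$, which is the identity in (3). The inequality follows from domination by a Geo/Geo/1 queue, whose mean length is $a(1-a)/(\nu-a)$. Tightness and uniqueness give continuity in $y$.

Let $P_{\rm sat}$ and $\pi_{\rm sat}$ correspond to $y=(0,0)$. By Remark 1, $\pi_{\rm sat}$ dominates every $\pi_y$, hence every regime, and $\Phi(\pi_{\rm sat})\preceq\pi_{\rm sat}$. The iterates of $\Phi$ therefore increase from the empty state and decrease from $\pi_{\rm sat}$. As $\Phi$ is continuous in total variation, their limits $\pi^-$ and $\pi^+$ are the extreme regimes.

Finally, for any $\pi$, the law $\Phi^{t+u}(\pi)$ lies between $\Phi^{t+u}(\text{empty})$ and $\Phi^u(\pi P_{\rm sat}^t)$. Let $t\to\infty$ and then $u\to\infty$. ∎

Independent queues would give $z_y=\delta^2$. To find the true order, define

$$\varrho=\frac{a^2-2a\nu+s}{a+\nu-2a\nu},\quad \omega=\arctan\sqrt{\frac{1+\varrho}{1-\varrho}},\quad \psi=\arctan\frac{2a/\mu-1}{\tan\omega},\quad \Gamma=1+\frac\psi\omega . \tag{4}$$

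*Lemma 2:* Fix values of $(a,\mu,\nu,s)$ with $0<a=\nu\le\mu<1$, $|\varrho|<1$ and $0<\psi<\omega$. Uniformly over the kernels $P_y$ whose parameters are close enough to these values and have $\delta>0$,

$$c\,\delta^{\Gamma}\le z_y\le C\delta^{\Gamma},\qquad \mathbb E_{\pi_y}N_1\ge c/\delta,$$

where $\Gamma$ is evaluated at the parameters of $P_y$.

*Proof:* Write $\pi=\pi_y$ and $L=P_y-I$. Since $\psi>0$, we have $\sigma>1/2$, so (3) gives $e_y\le C\delta$. From a positive level, $N_1$ rises with probability at most $a(1-\nu)$ and falls with probability at least $\nu(1-a)$. By level crossing, $\pi(N_1=j)$ is non-increasing for $j\ge1$, and $\pi(N_1=1)\le Ce_y$. Hence

$$\pi(N_1=j)\le C\delta\quad\text{for all }j, \tag{5}$$

which gives the bound on the mean.

*Test functions.* Introduce the coordinate

$$\zeta=R\exp(i\varphi)=\frac{n_1+n_2}{\sqrt{1+\varrho}}+i\,\frac{n_1-n_2}{\sqrt{1-\varrho}} .$$

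The quadrant becomes the wedge $|\varphi|\le\omega$. An interior increment has mean $-2\nu\delta/\sqrt{1+\varrho}$, and its matrix of second moments is a positive multiple of the identity. On the side $\varphi=\omega$, the mean increment $(a-\mu,a)$ has argument $\psi-\pi/2$. The other side is symmetric.

Put $\kappa=2-\Gamma\in(0,1)$. On either side, the derivative of $R^m\cos m\varphi$ along the mean increment is a positive multiple of $mR^{m-1}\sin((m-\kappa)\omega)$. Define

$$h=R^\kappa\cos\kappa\varphi,\qquad f=R^{\kappa/2}\cos\kappa'\varphi,$$

with $\kappa'$ slightly larger than $\kappa/2$. The function $h$ is harmonic, and its derivative along the mean increment vanishes on the sides. Its derivative in the real direction, $\kappa R^{\kappa-1}\cos((\kappa-1)\varphi)$, is positive and of exact order $R^{\kappa-1}$. The function $f$ satisfies $\Delta f\le-cR^{\kappa/2-2}$. By continuity in $\kappa'$, its derivative along the mean increment is at most $-cR^{\kappa/2-1}$ on the sides.

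Expand $h\pm f$ to second order in the interior and to first order on the axes. The remainders are $O(R^{\kappa-3})$ and $O(R^{\kappa-2})$, respectively, so the terms from $f$ absorb them. For a uniform $R_0$ and all states with $R\ge R_0$,

$$L(h+f)\le-c\,\delta R^{\kappa-1}\mathbf 1_{\rm interior},\qquad L(h-f)\ge-C\delta R^{\kappa-1}. \tag{6}$$

*Lower bound.* By (3), (5) and Markov's inequality, the interior states with $R_0\le R\le C/\delta$ have mass at least $1/2$. Thus $\pi L(h+f)=0$ yields $c\,\delta^{2-\kappa}\le\pi(R<R_0)$. From a state with $R<R_0$, the chain is at the origin after a fixed number of slots with probability at least $c$. Hence $\pi(R<R_0)\le Cz_y$.

*Upper bound.* Choose a fixed integer $j_0$ so large that $m_0=(h-f)(j_0,0)$ exceeds $h-f$ on $\{R<R_0\}$ and $(h-f)(j_0+1,0)\ge m_0+c$. Let $F=(h-f-m_0)^+$. Where $F=0$ we have $LF\ge0$, and elsewhere $LF\ge-C\delta R^{\kappa-1}$ by (6).

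A step to the right along the axis has probability at least $a(1-a)(1-\mu)$. Therefore $LF(j_0,0)\ge c$ and $\pi(j_0,0)\ge cz_y$. Now $\pi LF=0$ and (5) give

$$z_y\le C\delta\,\mathbb E_\pi(1+N_1)^{\kappa-1}\le C\delta\Big(\delta\sum_{j\le1/\delta}(1+j)^{\kappa-1}+\delta^{1-\kappa}\Big)\le C\delta^{2-\kappa}.$$

∎

Assume now (1), which always holds for perfect IC. Then $\sigma\ge\beta>1/2$, and the constants

$$\lambda_c=\frac{2\sigma-1}{2\sigma b},\qquad k=q\Omega_1-\frac{b}{2\sigma-1}=\frac{q^2(2\beta\Omega_1-\Omega_2)}{2\sigma-1}$$

are positive. The identity in (3) becomes

$$be_y+q\Omega_1z_y=\delta/\lambda_c+kz_y. \tag{7}$$

Let $\gamma$ be the value of $\Gamma$ at the *reference point* $\lambda=\lambda_c$, $y=(0,0)$, $a=\nu=a^*$.

*Theorem 1:* Assume $2\beta\Omega_1>\Omega_2$. Then $1<\gamma<2$. There are $\varepsilon_0,c,C>0$, depending only on $(\alpha,\theta,r,\beta,q)$, such that the following holds whenever $\varepsilon=1-\lambda/\lambda_c\in(0,\varepsilon_0)$.

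1. If $0<\log(a^*/a)<c\,\varepsilon^{\gamma/(\gamma-1)}$, then $\pi^-\ne\pi^+$, and
$$D(\pi^-)\le C,\qquad c\,\varepsilon^{-1/(\gamma-1)}\le D(\pi^+)<\infty .$$
Moreover, there is a finite $K=K(\lambda,a)$ such that, if every buffer starts with at least $K$ packets, then $\liminf_t\mathbb EN_1(t)\ge c\,\varepsilon^{-1/(\gamma-1)}$.
2. If $\log(a^*/a)>C\varepsilon^{\gamma/(\gamma-1)}$, then every stationary regime has delay at most $C$.

*Proof:* At the reference point, $\mu<1$ and $\varrho=(s-\nu^2)/(2\nu(1-\nu))\in[-\frac12,\frac12]$. Also $\psi>0$, because $\sigma>1/2$. The inequality $\psi<\omega$ is equivalent to $\sigma(1-\varrho)<1$, that is, to $\nu^2-s<2\mu(1-\nu)(1-\sigma)$. Since $\hat p>p^2$ and $\nu\le\mu\le q$,

$$\nu^2-s<(\sigma^2-\beta^2)\mu^2=(1-q)(1-\beta)(\sigma+\beta)\mu^2\le2\mu(1-\nu)(1-\sigma).$$

So $1<\gamma<2$, and Lemma 2 applies near the reference point.

*The fixed-point defect.* By (2), the environments with slack $\delta$ form the set

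$$J_\delta=\{y:\ \lambda(be+q\Omega_1z)=-\log(1-\delta)-x\}.$$

For $y\in J_\delta$, equation (7) gives

$$E:=\lambda b(e_y-e)+\lambda q\Omega_1(z_y-z)=x+\log(1-\delta)+(1-\varepsilon)\delta+\lambda kz_y. \tag{8}$$

Fix a small $\delta_0$, take $\varepsilon_0$ small in terms of $\delta_0$, and suppose that

$$\varepsilon^{2/(\gamma-1)}\le\delta\le\delta_0. \tag{9}$$

On $J_\delta$ we have $e,z=O(\delta)$. The parameters are thus within $O(\varepsilon+\delta)$ of the reference point, and $\Gamma=\gamma+O(\varepsilon+\delta)$. Under (9), $(\varepsilon+\delta)\log(1/\delta)$ is bounded, so Lemma 2 gives $z_y\asymp\delta^\gamma$. Since $k>0$ and $\gamma<2$, the term $\lambda kz_y$ dominates $\log(1-\delta)+\delta=O(\delta^2)$. Hence, for fixed $c_1,c_2>0$,

$$x-\varepsilon\delta+c_1\delta^\gamma\le E\le x-\varepsilon\delta+c_2\delta^\gamma . \tag{10}$$

If also $x\le\delta/2$, then $J_\delta$ is a segment from a point with $z=0$ to a point with $z=e\ge c\,\delta$. The continuous function $z_y-z$ is positive at the first end. It is negative at the second, because $\gamma>1$. Let $y^\delta$ be its last zero. At $y^\delta$, the difference $e_y-e$ has the sign of $E$.

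Put $\delta_1=(\varepsilon/(2c_2))^{1/(\gamma-1)}$. Both $\delta_0$ and $\delta_1$ satisfy (9). For part 1, assume $x<\varepsilon\delta_1/2$.

*The light regime.* At $\delta=\delta_0$, (10) gives $E>0$. Thus $y=y^{\delta_0}$ satisfies $y(\pi_y)\ge y$, and Remark 1 gives $\Phi(\pi_y)\preceq\pi_y$. Iterating from the empty state shows $\pi^-\preceq\pi_y$. By (3), $D(\pi^-)\le1/(a^*\delta_0)$.

*The congested regime.* At $\delta=\delta_1$, (10) gives $E<0$. Take $y\in J_{\delta_1}$ slightly beyond $y^{\delta_1}$. Then both $e_y<e$ and $z_y<z$. Hence $\pi_y\preceq\Phi^t(\pi_y)\preceq\Phi^t(\pi_{\rm sat})$ for all $t$, and $\pi_y\preceq\pi^+$. Lemma 2 gives $D(\pi^+)\ge c/\delta_1$, which exceeds $D(\pi^-)$ for small $\varepsilon_0$. This delay is finite by (3).

For the last claim, let $\pi^K$ be the law of $(N_1\wedge K,N_2\wedge K)$ under $\pi_y$. For all $t$, the total variation distance between $\pi^KP_y^t$ and $\pi_y$ is at most $\pi_y(\max_iN_i>K)$. The two inequalities above are strict, so a large $K$ ensures $y(\pi^KP_y^t)\le y$ for all $t$. By Remark 1 and induction, any $\pi\succeq\pi^K$ satisfies $\Phi^t(\pi)\succeq\pi^KP_y^t$. Fatou's lemma gives $\liminf_t\mathbb EN_1(t)\ge c/\delta_1$.

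*Part 2.* A regime with slack $\delta$ has $E=0$. If (9) holds, then (10) gives $x\le\varepsilon\delta-c_1\delta^\gamma\le C\varepsilon^{\gamma/(\gamma-1)}$. If $\delta<\varepsilon^{2/(\gamma-1)}$, then (8) gives $x\le\varepsilon\delta+\delta^2\le C\varepsilon^{\gamma/(\gamma-1)}$. For larger $x$, every regime therefore has $\delta>\delta_0$, and (3) bounds its delay. ∎

## IV. THE SCENARIO WITHOUT A FULL-DUPLEX GAIN

When (1) fails, the relevant quantity is $v=(e_y-z_y)/z_y$, the stationary odds of exactly one empty queue against two. Its monotonicity does not follow from Remark 1.

*Lemma 3:* Let $P,P'$ be two of the kernels $P_y$. If $\nu'\ge\nu$ and $s'/\nu'\ge s/\nu$, then $v'\le v$.

*Proof:* Let $V(n)$ be the expected number of slots that the $P$-chain started at $n$ spends on the axes before reaching the origin, with $V(0,0)=0$. By the proof of Lemma 1, $V=O(W)$ for every $\vartheta>1$ close to 1.

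Let $X,Y$ be the forward shifts in the two coordinates, and define the commuting operators

$$\partial=X-1,\qquad \bar\partial=Y-1,\qquad A=1+a\partial,\qquad \bar A=1+a\bar\partial .$$

A tilde denotes averaging over arrivals, $\tilde F=A\bar AF$. Put

$$U=\tilde V-V,\qquad M=\partial\bar\partial V .$$

The function $(P-I)V$ equals $0$ in the interior, $-1$ on the axes and $U(0,0)$ at the origin. Integrating it against the invariant laws $\pi$ and $\pi'$ of $P$ and $P'$ gives

$$U(0,0)=v>0,\qquad \pi'(P'-P)V=\pi'(0,0)\,(v'-v).$$

The function $(P'-P)V$ vanishes at the origin. Elsewhere, with $t=\nu'/\nu\ge1$,

$$(P'-P)V(n)=-(t-1)\big(U(n)+\mathbf 1_{\rm axes}\big)+(s'-ts)\,\tilde M(n_1-1,n_2-1)\,\mathbf 1_{\rm interior}.$$

It therefore suffices to prove $U\ge0$ and $M\le0$.

*A maximum principle.* Call a non-negative kernel $Q$ *admissible* if it equals $P$ in the interior and, along each axis, is translation invariant with geometric tails and total mass less than 1. For $\vartheta$ close to 1, $QW\le\rho W$ off the origin, with $\rho<1$. Suppose that $F=O(W)$, that $F(0,0)\ge0$, and that $F\ge QF$ off the origin. Then $m=\sup(-F)^+/W$ is finite and satisfies $m\le\rho m$. Hence $F\ge0$.

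Both $U$ and $M$ are combinations of forward shifts of $V$, so they satisfy $F=PF$ in the interior. By symmetry, it remains to find their equations on the row $n_2=0$.

Let $d=2\nu-s\le1$ be the probability of at least one departure from an interior state. The operator $B=(1-d)X+\nu-s$ has non-negative coefficients, and $X-B=\nu+d\partial$. The equations for $V$ and the definition of $U$ read

$$XYU=\nu(\partial+\bar\partial)\tilde V+d\tilde M\quad\text{on }\mathbb Z_+^2, \tag{11}$$

$$XU=\mu\,\partial\tilde V-1\quad\text{on the row}, \tag{12}$$

$$U=a(\partial+\bar\partial)V+a^2M,\qquad \partial U=a\,\partial^2V+aAM\quad\text{on }\mathbb Z_+^2. \tag{13}$$

*The sign of $U$.* From (11) and (13),

$$(d-a\nu)\tilde M=XYU-(\nu/a)\tilde U.$$

From (12) and (13), on the row,

$$aA\tilde M=\partial\tilde U-(a/\mu)X\partial U.$$

Eliminate $\tilde M$, using $\nu A+(d-a\nu)\partial=X-B$ and $\bar A/a=Y+(1-a)/a$. On the row, this gives

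$$\Big[ABY-\frac{1-a}{a}A(dX-\nu+s)+\frac{d-a\nu}{\mu}X\partial\Big]U=0 .$$

The terms containing $Y$ have non-negative coefficients. The constant term is $(1-a)^2(\nu-s)/a\ge0$. The coefficient of $X^2$ is

$$\frac{d-a\nu}{\mu}-(1-a)d\ge a(d-\nu)\ge0 .$$

The only remaining monomial is $X$, and all the coefficients sum to $1-\nu/a<0$. Solving for $XU$ shows that $U=QU$ off the origin for an admissible $Q$.

The maximum principle, applied to $U$ and to $v-U$, gives $0\le U\le v$. Since $Q$ has mass less than 1 at $(1,0)$, we also obtain

$$\partial U(0,0)<0. \tag{14}$$

*The sign of $M$.* By (13), $\partial^2\tilde V=A(\partial^2V+a\,\partial M)=A(\partial U/a-M)$. Applying $\partial$ to (12) therefore gives $(\mu A-aX)\partial U=a\mu AM$ on the row. Here $\mu A-aX=\mu(1-a)-a(1-\mu)X$. As $a<\mu$, a geometric series inverts this operator on functions that are $O(W)$, for $\vartheta$ close to 1. Thus

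$$\partial U=HM\quad\text{on the row}, \tag{15}$$

where $H$ is a power series in $X$ whose coefficients are non-negative, decay geometrically and sum to $a\mu/(\mu-a)$.

Next, apply $\partial$ to (11), and use (12) and $\partial\bar\partial U=\tilde M-M$. On the row,

$$X\partial U+X(\tilde M-M)=\sigma X\partial U+(X-B)\tilde M .$$

With (15), this becomes

$$XM=\big[BA\bar A+(1-\sigma)XH\big]M .$$

The coefficients are non-negative and sum to $1-\nu+a(\mu-\nu)/(\mu-a)<1$. So $M$ also solves an admissible equation, and either $M\ge0$ everywhere or $M\le0$ everywhere. Equations (14) and (15) exclude the first case. ∎

To apply the lemma to the network we need the geometric condition

$$\chi:=(1-2q)(\Omega_2-\Omega_1)+q(\Omega_4-\Omega_2)\ge0. \tag{16}$$

*Theorem 2:* Assume $2\beta\Omega_1\le\Omega_2$ and (16). For every $\lambda>0$ and every $a<a^*$, there is exactly one stationary regime, and the network converges to it from every initial law.

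*Proof:* Let unprimed symbols refer to $\pi^+$ and primed ones to $\pi^-$. Then $e'\ge e$ and $z'\ge z$, so $\nu'\ge\nu$ and $\delta'\ge\delta$. The formulas of Sec. II give

$$\log(s/\nu)=\text{const}+\lambda q\big(\chi e+(\Omega_2-\Omega_1)z\big).$$

By (16), $s'/\nu'\ge s/\nu$, and Lemma 3 yields $v'\le v$.

Substituting $e=(1+v)z$ in (2) and (3), every regime satisfies

$$\frac{-\log(1-\delta)-x}{\delta}=2\sigma\lambda\,\frac{bv+b+q\Omega_1}{(2\sigma-1)v+2\sigma}. \tag{17}$$

The left side is strictly increasing in $\delta$. The denominator on the right equals $2\sigma\delta/z$ at a regime, so it is positive on $[v',v]$. On this interval, the derivative of the right side has the sign of

$$b-(2\sigma-1)q\Omega_1=q^2(\Omega_2-2\beta\Omega_1)\ge0 .$$

Hence $v'\le v$ forces $\delta'\le\delta$. Thus $\nu'=\nu$, and (2) gives $(e',z')=(e,z)$. So $\pi^-=\pi^+$, and Lemma 1 concludes the proof. ∎

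*Corollary 1:* Suppose that $q\le1/2$, or that $\alpha\le4$ and $\theta\ge2$. Then some pair $(\lambda,a)$ with $a<a^*$ admits more than one stationary regime if and only if $2\beta\Omega_1>\Omega_2$.

*Proof:* We only need (16), which is immediate for $q\le1/2$. In general,

$$\chi=(1-q)(\Omega_2-\Omega_1)+q(\Omega_4-2\Omega_2+\Omega_1),$$

and $\Omega_4\ge2\Omega_2-\int G^2$ by Cauchy–Schwarz. It suffices to show $\int G^2\le\Omega_1$.

Write $g_1=g(\cdot+\mathbf w)$ and $m=1-(g+g_1)/2$. Expanding gives

$$G^2=\tfrac12(2g-g^2)^2+\tfrac12(2g_1-g_1^2)^2+(g-g_1)^2(1-2m^2).$$

Since $1-2m^2\le2(1-m)^2$, the last term is at most $\frac12(g^2-g_1^2)^2$. Using $\|\nabla g\|=\alpha g(1-g)/\|\mathbf u\|$, its integral is at most

$$\tfrac12\int(\mathbf w\cdot\nabla g^2)^2=r^2\int g^2\|\nabla g\|^2=2\pi\alpha r^2\int_0^1t^3(1-t)\,dt=\frac{\pi\alpha r^2}{10}.$$

Put $\xi=2/\alpha\in[\frac12,1)$. The Beta integral recursion $\int g^{j+1}=(1-\xi/j)\int g^j$ gives

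$$\int(2g-g^2)^2=(1-\xi^2)(1+\xi/6)\,\Omega_1\le\tfrac{13}{16}\Omega_1 .$$

Finally, $\Omega_1=\pi r^2\theta^\xi\,\pi\xi/\sin(\pi\xi)\ge\pi^2r^2/\sqrt2$. Therefore $\frac3{16}\Omega_1>0.41\,\pi r^2>\pi\alpha r^2/10$. ∎

## V. RESULTS DISCUSSION

Corollary 1 covers the setting $\alpha=4$, $\theta=2$ studied in [1], for every access probability and every level of residual self-interference.

The independence approximation cannot detect bistability in this setting. For $\beta=1$, equation (5) of [1] is our condition $E=0$ with $z_y$ replaced by $\delta^2$, namely

$$\lambda=\frac{-\log(1-\delta)-x}{2b\delta+k\delta^2}.$$

For $\alpha\le4$, the bound $\Omega_2\ge(1+2/\alpha)\Omega_1$ of [3, Cor. 5] gives $k\le b$. Expanding the logarithm then shows that the right side is strictly increasing in $\delta$, so there is only one root. In the exact model, $z_y$ is of order $\delta^\gamma$ with $\gamma<2$. Close to saturation, it outweighs every quadratic term, however weak the correlation between the two ends of a link.

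The location of the bistable set matters for design. Differentiating the saturation throughput gives

$$\frac{\partial\log a^*}{\partial q}=\frac{2b}{q}(\lambda_c-\lambda).$$

Whenever $a^*$ is maximised at some $q<1$, the network therefore has $\lambda=\lambda_c$. Under (1), bistable operating points accumulate at this throughput-optimal point. Near it, a sufficiently large network-wide backlog can leave the queues permanently longer by an arbitrarily large factor, although $a<a^*$.

The results have three limits. First, Theorem 1 is local: it gives the exact order $\varepsilon^{\gamma/(\gamma-1)}$ of the window of large delay as $\lambda\uparrow\lambda_c$, but not its constants, and the window may be very narrow. Second, we have not proved uniqueness when both (1) and (16) fail; this case requires $q>1/2$ together with $\alpha>4$ or $\theta<2$. Third, all statements concern the infinite high-mobility model, and we make no claim about finite or static networks.
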